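# Case-control family survival analysis with an arbitrary shared frailty – an exact conditional likelihood approach

Claude

*Autonomous unpublished manuscript*

## Summary

We consider age-at-onset data from one-to-one matched case-control family studies, with bounded covariates recorded on probands and relatives, under a proportional hazards model with a shared frailty that is constant in age. Existing frailty methods for these data give the frailty a parametric law and take it to be independent of the covariates. We show that neither assumption is needed. We derive an exact conditional likelihood for the regression coefficients that is free of the joint law of frailty, covariates and censoring. It is also free of the baseline hazards, which may vary with kinship position and matched set.

A completeness theorem shows that the method is optimal in this model. The one-sided conditional test is uniformly most powerful unbiased at every sample size. For i.i.d. matched sets with nonsingular information, the conditional maximum likelihood estimator attains the semiparametric efficiency bound.

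If the relatives also share one baseline hazard, and a positivity condition on follow-up holds, we estimate the normalized cumulative baseline hazard at rate $\sqrt n$, without smoothing and for any distribution of proband ages. If, further, matching is on age alone, the probands share that baseline, and Lipschitz conditions hold, we obtain the same rate for the cumulative population incidence over the sampled age range.

## Keywords

Case-control family study; Completeness; Conditional likelihood; Familial confounding; Frailty model; Semiparametric efficiency

## 1 Introduction

A case-control family study samples people who have just developed a disease, matches each to a disease-free person of the same age, and records exposures and onset ages in both families. The sampled individuals are called probands. Investigators use the design to learn how exposures affect risk, how risk changes with age, and how strongly the disease clusters in families. Frailty models suit these aims, since they represent the unmeasured causes shared by a family as a factor multiplying each member's hazard.

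Shih and Chatterjee (2002) analyzed such data with a copula model, and Hsu et al. (2004) with a gamma frailty. Gorfine, Zucker and Hsu (2009) treated a general parametric frailty family with finite moments and supplied a large sample theory. Their baseline hazard estimator starts from the youngest probands, and their theory needs proband ages reaching down to the youngest onset ages. The consequences of choosing the wrong frailty family were examined by simulation in Hsu, Gorfine and Malone (2007) and Gorfine, De-Picciotto and Hsu (2012). Gorfine, Bordo and Hsu (2017) and Zucker and Gorfine (2019) dispensed with the dependence model. Their kernel estimators concern the marginal survival function, without covariates.

The frailty methods share an assumption that matters more than the choice of family: the frailty is independent of the covariates. This excludes familial confounding, which is a principal reason for studying relatives (Sjölander, Frisell and Öberg, 2022). Comparing cases with their own siblings removes such confounding (Witte, Gauderman and Thomas, 1999), but relies on the compared members having exchangeable exposures. Mothers and daughters generally do not.

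In this work we leave the joint distribution of frailty, covariates and censoring ages unspecified. The starting point is to compare the two families of a matched set position by position, asking which mother fell ill first, which eldest sister, and so on. Case-control sampling turns out to supply one more comparison of exactly the same form, namely which proband is the case. All these comparisons involve the frailties through a single ratio, and conditioning on the number won by each family removes it.

This reduction appears to discard most of the data. Our main results show that, when baseline hazards may vary with position and matched set, no unbiased one-sided test and no regular estimator can do better. For a common baseline hazard we then show that the relatives of cases can serve as the risk set for onsets among the relatives of controls. This yields estimators of the baseline hazard and of absolute incidence, again with no frailty model.

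Several ingredients are classical. First-failure comparisons within pairs are due to Holt and Prentice (1974), and conditioning on a total score to Rasch (1960) and Andersen (1970). Prentice and Breslow (1978) gave the conditional likelihood for age-matched probands, and Hougaard (1984) discussed the frailty laws among survivors and among those who fail. Related double comparisons appear in Suissa (1995) and Charbonneau (2017). For binary outcomes in case-control families, see Neuhaus, Scott and Wild (2006) and Yang and Lin (2013). Lindsay (1983) studied the efficiency of conditional scores in mixture models. Here the conditioning statistic is not sufficient for the nuisance parameters, since the discarded onset ages depend on them, so a different argument is required.

For prospective data with fixed effects, Honoré (1993) proved identification of the baseline hazard, and Horowitz and Lee (2004) estimated it by smoothing. Our estimator is instead computed from the stationary law of a Markov chain, a device used for paired comparisons by Negahban, Oh and Shah (2017).

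The model is set out in Section 2 and the likelihood in Section 3. Section 4 states the optimality results. Section 5 treats the baseline hazard, absolute incidence and dependence. An analytic example and a discussion follow in Sections 6 and 7, and the longer proofs are in the Appendix.

## 2 Notation and model formulation

There are $n$ independent matched sets, each with one case family and one control family. We omit the set index $i$ where possible. A family has positions $j=0,\dots,m$. Position 0 is the proband. The other positions are assigned by a rule that does not involve disease, such as mother, eldest sister, second sister.

Member $j$ has onset age $T_j^0$ and a time-independent covariate $Z_j\in\mathbb R^p$. Relative $j\ge1$ has censoring age $C_j\in[0,\tau]$, where $\tau<\infty$. An absent relative is coded by $C_j=0$. The family has an unobserved frailty $\omega\in(0,\infty)$, and we call
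$$\xi=(\omega,Z_0,\dots,Z_m,C_1,\dots,C_m)$$
its *type*. Each matched set comes from a stratum, defined by the matching age $s$ and any other matching factors, recorded or not. We assume the following.

1. The covariates lie in a fixed bounded set.
2. Given the stratum and the type, the onset ages are independent, with hazards
$$\omega\exp(\beta^TZ_j)\lambda_j(t),\qquad j=0,\dots,m. \tag{1}$$
The integrals $\Lambda_j(t)=\int_0^t\lambda_j$ satisfy $0<\Lambda_0(s)<\infty$ and $\Lambda_j(\tau)<\infty$ for $j\ge1$.
3. The two families are drawn independently from the stratum. The case family is drawn conditionally on $T_0^0=s$, and the control family conditionally on $T_0^0>s$.

Only $\beta\in\mathbb R^p$ is common to the strata. The functions $\lambda_j$ and the population law $G$ of the type are arbitrary in each stratum. Thus the frailty need have no moments, and it may be related in any way to covariates, censoring and family size. The model of Gorfine, Zucker and Hsu (2009) is a submodel.

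### 2.1 The law of the sampled families

By Bayes' theorem, the type of a control family has law
$$Q(d\xi)\propto\exp\{-\omega e^{\beta^TZ_0}\Lambda_0(s)\}\,G(d\xi),$$
and the type of a case family has law
$$c^{-1}\omega e^{\beta^TZ_0}Q(d\xi),\qquad c=\int\omega e^{\beta^TZ_0}\,dQ<\infty. \tag{2}$$
Since $G$ and $\Lambda_0(s)$ are free and $Z_0$ is bounded, the laws $Q$ that arise are exactly those with $\int e^{\epsilon\omega}dQ<\infty$ for some $\epsilon>0$. This class does not depend on $\beta$. We therefore take the nuisance parameter of a matched set to be
$$\eta=(v,Q,\Lambda_1,\dots,\Lambda_m),$$
where $v$ denotes the recorded matching variables, including $s$.

### 2.2 The observed data

Put $T_j=T_j^0\wedge C_j$ and $\delta_j=\mathbb 1(T_j^0\le C_j)$. Unprimed symbols refer to the case family and primed symbols to the control family. The observation $O$ consists of $v$, both families' covariates, and $(T_j,\delta_j,T_j',\delta_j')$ for $j\ge1$. Its law is $P_{\beta,\eta}$.

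For finite-sample results, $\eta_1,\dots,\eta_n$ are arbitrary constants. For large sample results they are i.i.d. from an unknown, unrestricted law $\Pi$. The observations are then i.i.d. from $P_{\beta,\Pi}=\int P_{\beta,\eta}\,\Pi(d\eta)$.

## 3 The proposed approach

Label the two families $A$ and $B$ by tossing a fair coin. Let $b_0=1$ if $A$ is the case family, and $b_0=0$ otherwise. For $j\ge1$, let $M_j=T^0_{Aj}\wedge T^0_{Bj}$. Call position $j$ *resolved* if $M_j\le C_{Aj}\wedge C_{Bj}$, so that one member is seen to fall ill while the other is still at risk. For a resolved position, let $b_j=1$ if the member of $A$ falls ill first, and $b_j=0$ otherwise. Ties have probability zero.

Let $J$ consist of 0 and the resolved positions, and put $b=(b_j)_{j\in J}$ and $k=|b|=\sum_{j\in J}b_j$. Define
$$W=(v,Z_A,Z_B,J,k),\qquad S(b)=\sum_{j\in J}\{b_jZ_{Aj}+(1-b_j)Z_{Bj}\}.$$
So $S(b)$ adds the covariates of the case proband and of the first affected member at each resolved position.

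**Theorem 1.** *Under Assumptions 1–3, for every $\eta$, the conditional law of $b$ given $W$ is*
$$p_\beta(b\mid W)=\frac{\exp\{\beta^TS(b)\}}{\sum_{\tilde b\in\{0,1\}^J:\,|\tilde b|=k}\exp\{\beta^TS(\tilde b)\}}. \tag{3}$$
*The same holds given $W^*=(W,\eta,\xi_A,\xi_B,M_1,\dots,M_m)$.*

**Proof:** Write $r_{Aj}=\omega_Ae^{\beta^TZ_{Aj}}$, and define $r_{Bj}$ likewise. By (2), the law of $(\xi_A,\xi_B,b_0)$ is
$$(2c)^{-1}r_{A0}^{b_0}r_{B0}^{1-b_0}\,Q(d\xi_A)Q(d\xi_B). \tag{4}$$
Given the types, $b_0$ therefore has odds $r_{A0}/r_{B0}$, and the other positions are independent of $b_0$ and of each other. The probability that $M_j\in dt$ and that $A$ fails first is
$$r_{Aj}\exp\{-(r_{Aj}+r_{Bj})\Lambda_j(t)\}\,d\Lambda_j(t),$$
and symmetrically for $B$. The types and the $M_j$ determine $J$. Given these variables, the $b_j$, $j\in J$, are thus independent, with odds
$$(\omega_A/\omega_B)\exp\{\beta^T(Z_{Aj}-Z_{Bj})\}.$$
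Conditioning on their sum gives (3), which depends on $W^*$ only through $W$. ∎

Exchanging the labels leaves unchanged the value of (3), the observed $S(b)$, and the conditional law of $S(b)$. In computations one may therefore take $A$ to be the case family. The procedure is as follows.

1. In each matched set, find the resolved positions and the first affected member at each.
2. Form $L(\beta)=\prod_ip_\beta(b_i\mid W_i)$.
3. Maximize the concave function $\log L$ to obtain $\hat\beta$, or use (3) for exact inference.

This is a conditional logistic regression in which the matched sets are the strata and the positions are the observations. With one relative per family, $L$ is the product of
$$\operatorname{expit}\big[\beta^T\{(Z_0-Z_1)-(Z_0'-Z_1')\}\big] \tag{5}$$
over the sets in which the control's relative is seen to fall ill first. Here $\operatorname{expit}(x)=e^x/(1+e^x)$.

## 4 Optimality and asymptotic properties

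Let $S_\cdot=\sum_iS_i(b_i)$. Consider testing $\beta_1\le\beta_1^*$ against $\beta_1>\beta_1^*$ at level $\alpha\in(0,1)$. Condition on $W_1,\dots,W_n$ and on the last $p-1$ components of $S_\cdot$. By Theorem 1, the conditional law of the first component depends only on $\beta_1$. Let $\varphi^*$ reject for large values of that component, randomizing at the critical value so that the conditional rejection probability at $\beta_1^*$ is $\alpha$.

**Theorem 2.** *Under Assumptions 1–3, for every $n$, the test $\varphi^*$ is uniformly most powerful unbiased at level $\alpha$ in the model with parameters $(\beta,\eta_1,\dots,\eta_n)$.*

As in any exact logistic analysis, the conditional law can degenerate when the other $p-1$ covariates are continuous. The next result has no such limitation. Define
$$U=S(b)-E_\beta\{S(b)\mid W\},\qquad \mathcal I=E(UU^T).$$
Put $\Delta_j=Z_j-Z_j'$. The matrix $\mathcal I$ is singular exactly when some $a\ne0$ satisfies $a^T(\Delta_j-\Delta_0)=0$ for all $j\in J$, almost surely. Indeed, this condition makes $a^TS(b)$ constant given $W$. Where it fails, $a^TS(b)$ is nonconstant on $\{k=1\}$, an event of positive conditional probability.

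**Theorem 3.** *Suppose that Assumptions 1–3 hold, the observations are i.i.d. from $P_{\beta,\Pi}$, and $\mathcal I$ is nonsingular. Then*
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\mathcal I^{-1}U_i+o_P(1)\ \rightsquigarrow\ N(0,\mathcal I^{-1}), \tag{6}$$
*and $-n^{-1}\nabla^2\log L(\hat\beta)$ is consistent for $\mathcal I$. In the model with $\Pi$ unrestricted, $U$ is the efficient score for $\beta$. The estimator $\hat\beta$ is regular, and the limit law of every regular estimator is the convolution of $N(0,\mathcal I^{-1})$ with another law.*

No richness condition is placed on the true $\Pi$. For example, the bound applies when the data actually follow a gamma frailty model, provided the estimator is required to be regular in the larger model.

Both theorems rest on a completeness property. Fix $P=P_{\beta,\Pi}$, and let $\mathcal P_0$ be the set of laws $P_{\beta,\Pi'}$ having a bounded density with respect to $P$. Call $\psi(O)\in L_1(P)$ *null* if it has mean zero under every member of $\mathcal P_0$. The argument has four steps.

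**Claim A1.** A null function still has mean zero when the stratum, covariates and censoring ages are held fixed, while the frailties and baseline hazards are altered. The precise statement is (13) below.

**Claim A2.** If $\psi$ is null and is integrable under $P_{\tilde\beta,\Pi}$, then
$$E_{\tilde\beta,\Pi}\left[\psi\,\frac{p_\beta(b\mid W)}{p_{\tilde\beta}(b\mid W)}\,\Big|\,W\right]=0\quad\text{a.s.} \tag{7}$$

**Claim B.** At any given alternative, every unbiased test has the same power as a test based on the $(W_i,b_i)$ whose conditional size given the $W_i$ is $\alpha$.

**Claim C.** The full-likelihood score for $\beta$ differs from $U$ by an element of the closed linear span of the nuisance scores.

## 5 Extension to the baseline hazard, absolute incidence and dependence

Throughout this section the conditions of Theorem 3 are in force.

### 5.1 The baseline hazard

Suppose that $\Lambda_j=\Lambda$ for all $j\ge1$ in all strata. A constant factor can be moved between $\Lambda$ and $\omega$, so we normalize by $\Lambda(\tau)=1$. Define
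$$N(t)=\sum_{j=1}^m\delta_j'\mathbb 1(T_j'\le t),\qquad R(t,\beta)=\sum_{j=1}^m\mathbb 1(T_j\ge t)e^{\beta^T(Z_j-Z_0)}.$$
Thus $N$ counts onsets in the *control* family, while $R$ is a weighted risk set from the *case* family. We write $R(t)$ for its value at the true $\beta$. By (2),
$$E\{dN(t)\mid\eta\}=c\,E\{R(t)\mid\eta\}\,d\Lambda(t), \tag{8}$$
because both sides equal
$$\sum_{j=1}^m\int\omega e^{\beta^TZ_j}\mathbb 1(C_j\ge t)\exp\{-\omega e^{\beta^TZ_j}\Lambda(t)\}\,Q(d\xi)\,d\Lambda(t).$$
A Breslow-type estimator needs each risk set weighted by the unobserved frailty. Identity (8) says that the sampling of cases has already applied this weight.

The factor $c$ varies with the stratum. To eliminate it, we define $\hat\Lambda$ as the nondecreasing step function solving
$$d\hat\Lambda(t)=\frac{\sum_i\hat H_i\,dN_i(t)}{\sum_iN_i(\tau)R_i(t,\hat\beta)},\qquad \hat H_i=\int_0^\tau R_i(u,\hat\beta)\,d\hat\Lambda(u),\qquad\hat\Lambda(\tau)=1. \tag{9}$$
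These equations are linear in the jumps of $\hat\Lambda$.

**Theorem 4.** *Assume the conditions of Theorem 3, a common baseline $\Lambda$ for the relatives, and $E\{N(\tau)R(\tau)\}>0$. With probability tending to one, (9) has a unique solution. Moreover, $\sqrt n(\hat\beta-\beta,\hat\Lambda-\Lambda)$ converges weakly in $\mathbb R^p\times\ell^\infty[0,\tau]$ to a tight mean-zero Gaussian limit.*

Nothing is assumed about the distribution of proband ages. They may be left-restricted, or all equal.

### 5.2 Absolute incidence

Suppose further that the probands also have baseline $\Lambda$, with derivative $\lambda$. Suppose that matching is on age alone, so that $\eta$ is a function of the matching age $X$. By (2), the population hazard of probands at age $s$ is $c(s)\lambda(s)$. For $0<s_0<s_1\le\tau$, put
$$\Lambda_{\rm pop}=\int_{s_0}^{s_1}c(s)\lambda(s)\,ds.$$
If $G$ is the same at all ages, then $1-\exp(-\Lambda_{\rm pop})$ is the risk of onset by $s_1$ for a person who is disease-free at $s_0$.

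Let $H=\int_0^\tau R\,d\Lambda$. Identity (8) gives $E\{N(\tau)\mid X\}=c(X)E(H\mid X)$. Divide $[s_0,s_1]$ into $K=K_n$ intervals $I_l$ of equal length, and set
$$\hat\Lambda_{\rm pop}=\sum_{l=1}^K\hat c_l\,\hat\Lambda(I_l),\qquad \hat c_l=\frac{\sum_{i:X_i\in I_l}N_i(\tau)}{\sum_{i:X_i\in I_l}\hat H_i}.$$
Here $\hat\Lambda(I_l)$ is the increment of $\hat\Lambda$ over $I_l$, and $\hat c_l=0$ if its denominator vanishes.

**Theorem 5.** *Assume the conditions of Theorem 4, matching on age alone, and baseline $\Lambda$ for the probands. Suppose that on $[s_0,s_1]$ the age $X$ has a density $f_X$, the functions $\lambda$, $c$ and $e(s)=f_X(s)E(H\mid X=s)$ are Lipschitz, and $e>0$. If $K^4/n\to\infty$ and $K^3/n\to0$, then $\sqrt n(\hat\Lambda_{\rm pop}-\Lambda_{\rm pop})$ is asymptotically normal with mean zero.*

### 5.3 Familial dependence

We return to the general model of Section 2. Let $V_1$ be the sum of $e^{-\beta^T(Z_0+Z_j)}$ over the resolved positions $j\ge1$ at which the case's relative falls ill first. Let $V_0$ be the sum of $e^{-\beta^T(Z_0+Z_j')}$ over the other resolved positions. Define
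$$\vartheta=EV_1/EV_0-1,$$
a covariate-adjusted analogue of the concordance measure of Oakes (1982). The weight
$$\kappa(\eta,\xi,\xi')=c^{-1}\sum_{j=1}^m\int_0^{C_j\wedge C_j'}\exp\{-(\omega e^{\beta^TZ_j}+\omega'e^{\beta^TZ_j'})\Lambda_j\}\,d\Lambda_j$$
is symmetric in the two types. By (2), $EV_1=\int\kappa\omega^2$ and $EV_0=\int\kappa\omega\omega'$, with integrals taken against $\Pi(d\eta)Q(d\xi)Q(d\xi')$. Hence
$$\vartheta=\frac{\int\kappa\,(\omega-\omega')^2}{2\int\kappa\,\omega\omega'}\ge0.$$
So $\vartheta=0$ exactly when comparable families in a stratum have equal frailties.

If $\beta=0$ and the frailty is gamma with mean 1 and variance $\theta$, independent of censoring, then $\vartheta=\theta$, because exponential tilting preserves the gamma shape. In general, $V_0$ and $V_1$ are bounded, with bounded derivatives near the true $\beta$. Their empirical means at $\hat\beta$ therefore give a $\sqrt n$-consistent, asymptotically normal estimator of $\vartheta$, by (6) and the delta method.

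## 6 Example

Take daughters as probands and mothers as relatives, with one binary exposure. In control families, let $Z_0$ and $Z_1$ be independent with log odds $o_0$ and $o_1$. Let $\omega=\exp(\sigma_0Z_0+\sigma_1Z_1)$, so that the exposures are markers of familial risk. By (2), the exposures in case families are independent with log odds $o_0+\sigma_0+\beta$ and $o_1+\sigma_1$. The estimated log relative risks have the following limits.

| Comparison | Limit |
|---|---|
| Case proband with control proband | $\beta+\sigma_0$ |
| Case proband with her mother | $\beta+\sigma_0-\sigma_1+o_0-o_1$ |
| The preceding contrast, less the same contrast in control families | $\beta+\sigma_0-\sigma_1$ |
| Likelihood (5) | $\beta$ |

Among the sets in which the control's mother is seen to fall ill first, let $n_d$ count those with $(Z_0-Z_1)-(Z_0'-Z_1')=d$. For $d=1,2$, the count $n_d$ is binomial given $n_d+n_{-d}$, with log odds $d\beta$. This stays true whatever the relation between frailty and exposures.

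## 7 Discussion

Inference in matched case-control family studies does not require a frailty distribution. We have retained proportional hazards, a frailty that is fully shared and constant in age, and observed covariates for the relatives. We have not carried out a numerical study.

The robustness has a cost. A matched set contributes to $L$ only if a control relative falls ill first at some resolved position. In the breast cancer data of Gorfine, Zucker and Hsu, 35 of the 437 control mothers were affected, so at most 35 sets would contribute. Theorems 2 and 3 show that this cost cannot be avoided in the model of Section 2. Smaller models, including the common-baseline model, may permit greater precision, and we claim no efficiency for the estimators of Section 5.

The lower age limit in Theorem 5 cannot be removed. Suppose all proband ages lie in $[s_0,\tau]$, with $\Lambda(s_0)>0$ and a common $G$. Replace $G$ by an equal mixture of itself and a law with $\omega\equiv w$, and let $w\to\infty$. The laws of case and control types change by a vanishing amount in total variation, uniformly in age. Yet the probability of being disease-free at $s_0$ is halved in the limit. No estimator of that probability is therefore uniformly consistent over all frailty laws.

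## 8 Appendix: Proofs

### 8.1 Conventions and background

A relative's onset age beyond $\tau$ is recorded as $\infty$, so these ages lie in $\mathcal T=[0,\tau]\cup\{\infty\}$. The nuisance space carries the $\sigma$-field generated by $v$, the values $Q(F)$ for Borel sets $F$, and the values $\Lambda_j(t)$. Let $\mathcal H$ be the countable set of nonnegative step functions on $[0,\tau]$ with rational values and rational interior break points.

We write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. For $f$ on $[0,\tau]$, let $\|f\|_V$ be its supremum norm plus its total variation. Put $\mathcal B=\{f:\|f\|_V\le1\}$ and $\|\mu\|_{\mathcal B}=\sup_{f\in\mathcal B}|\int f\,d\mu|$. We use the following published results.

**(F1)** (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23.) Suppose the scores of a family of one-sided paths through $P$, differentiable in quadratic mean, form a convex cone. Suppose a parameter has derivative $E(\tilde\psi g)$ along the path with score $g$, where the components of $\tilde\psi$ lie in the closed linear span of the cone. Then the limit law of every regular estimator is a convolution with $N(0,E\tilde\psi\tilde\psi^T)$. An asymptotically linear estimator with influence function $\tilde\psi$ is regular.

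**(F2)** (van der Vaart and Wellner, 1996, Chapters 2.1, 2.7 and 2.10.) The class $\mathcal B$ is Donsker for every law. Finite sums and products of uniformly bounded Donsker classes are Donsker, as are the uniform closures of their symmetric convex hulls. Over a Donsker class, $\sup\{|\mathbb G_nf|:\|f\|_\infty\le\epsilon_n\}=o_P(1)$ whenever $\epsilon_n\to0$.

### 8.2 Technical preliminaries

**Lemma 1:** *For every $P=P_{\beta,\Pi}$ there is a mean-zero vector $\dot\ell\in L_2(P)^p$ such that, for all $a\in\mathbb R^p$,*
$$dP_{\beta+ta,\Pi}/dP=1+ta^T\dot\ell+o(t)\quad\text{in }L_2(P).$$

**Proof:** Suppose first that $\eta$, the types and the relatives' onset ages in $\mathcal T$ are observed. The log likelihood ratio is
$$\log\mathcal L_t=ta^TZ_0-\log\frac{c(\beta+ta)}{c(\beta)}+\sum\big\{ta^TZ\,\mathbb 1(T^0\le\tau)-(e^{ta^TZ}-1)\mathcal E\big\}.$$
The sum runs over the $2m$ relatives, $\mathcal E$ is a relative's cumulative hazard at $T^0\wedge\tau$ under $\beta$, and $c(\beta)$ is the constant in (2). The derivative of $\log c(\beta+ta)$ is a weighted mean of $a^TZ_0$, so it is bounded.

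The sum $\Sigma$ of the $\mathcal E$'s is stochastically smaller than a gamma$(2m,1)$ variable. For some constant $d$ and $|t|\le1$,
$$|\mathcal L_t-1|/|t|\le d(1+\Sigma)e^{d|t|(1+\Sigma)}.$$
This bound is square integrable for small $|t|$. By dominated convergence, $(\mathcal L_t-1)/t$ converges in $L_2$ to a limit that is linear in $a$. Now take conditional expectations given $O$. ∎

The next lemma identifies all unbiased estimators of zero at a single position. Let $\Lambda$ be a finite continuous cumulative hazard on $[0,\tau]$. Let $\nu_1$ be the measure on $\mathcal T$ equal to $d\Lambda$ plus a unit mass at $\infty$, and put $\nu=\nu_1\otimes\nu_1$. Let $\mu_{r,r',h}$ be the law of two independent ages with hazard measures $rh\,d\Lambda$ and $r'h\,d\Lambda$. Its $\nu$-density is bounded, and for $h=1$ it is also bounded away from zero.

**Lemma 2:** *Fix positive numbers $r\ne r'$. Let $f\in L_1(\nu)$ depend on its two arguments only through their versions censored at $C$ and $C'$. Suppose that $\int f\,d\mu_{r,r',h}=0$ for all $h\in\mathcal H$. Then $\int fq\,d\nu=0$ for every bounded $q$ satisfying*
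$$r'\int_{u>t}q(t,u)\,\nu_1(du)=r\int_{u>t}q(u,t)\,\nu_1(du)\quad\text{for a.e. }t\le C\wedge C'. \tag{10}$$

**Proof:** For fixed $h$, the integral $\int f\,d\mu_{r,r',xh}$ is an entire function of $x$. It vanishes at all positive rationals, so all its Taylor coefficients vanish. The constant term gives $f(\infty,\infty)=0$. The linear term then gives $rf(t,\infty)+r'f(\infty,t)=0$ for a.e. $t$.

Put $g(t)=f(t,\infty)/r'$ and
$$f_g(t,u)=r'g(t)\mathbb 1(t<u)-rg(u)\mathbb 1(u<t).$$
The first failure belongs to the first coordinate with odds $r/r'$, whenever it occurs. Hence $f_g$ has mean zero under every $\mu_{r,r',h}$. The remainder $\tilde f=f-f_g$ vanishes a.e. when either argument is $\infty$. Writing $\Lambda_h(t)=\int_0^th\,d\Lambda$, we obtain, for all $x$,
$$\iint_{[0,\tau]^2}\tilde f(t,u)\,e^{-x\{r\Lambda_h(t)+r'\Lambda_h(u)\}}h(t)h(u)\,d\Lambda(t)\,d\Lambda(u)=0. \tag{11}$$

Take $h=\sum_{l=1}^3x_l\mathbb 1_{I_l}$, where $I_1<I_2<I_3$ are disjoint intervals with rational endpoints. At $x=0$, the coefficient of $x_1x_3$ in (11) shows that $\tilde f(t,u)+\tilde f(u,t)$ integrates to zero over $I_1\times I_3$. Such rectangles determine measures on $\{t<u\}$, up to a $\nu$-null boundary. So $\tilde f$ is antisymmetric a.e.

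Next differentiate (11) at $x=0$ and use the antisymmetry. This gives
$$(r'-r)\iiint_{t<w<u}\tilde f(t,u)\,h(t)h(w)h(u)\,d\Lambda(t)\,d\Lambda(w)\,d\Lambda(u)=0.$$
The coefficient of $x_1x_2x_3$ yields $\Lambda(I_2)\int_{I_1\times I_3}\tilde f\,d\nu=0$. Therefore $\tilde f=0$ a.e. on $\{\Lambda(t)<\Lambda(u)\}$. The subset $\{\Lambda(t)=\Lambda(u)\}$ of $[0,\tau]^2$ is $\nu$-null, because $\Lambda$ is continuous. Thus $f=f_g$ a.e.

If $t>C$, then $f(t,\infty)=f(\infty,\infty)=0$. If $t>C'$, then $f(\infty,t)=0$. Hence $g=0$ a.e. beyond $C\wedge C'$, and (10) gives $\int f_gq\,d\nu=0$. ∎

**Lemma 3:** *Let $\{\chi_{g,u}\}$ be a Donsker class, indexed by $g$ and $u\in[0,\tau]$, for which the maps $u\mapsto\chi_{g,u}(O)$ have uniformly bounded $V$-norm. If $\hat\pi$ and $\pi$ are probability measures with $\|\hat\pi-\pi\|_{\mathcal B}=o_P(1)$, then*
$$\sup_g\Big|\int\mathbb G_n\chi_{g,u}\,d(\hat\pi-\pi)(u)\Big|=o_P(1).$$

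**Proof:** Every probability measure on $[0,\tau]$ is a $\|\cdot\|_{\mathcal B}$-limit of finitely supported ones. So the functions $\int\chi_{g,u}\,d(\hat\pi-\pi)(u)$ lie in twice the uniform closure of the symmetric convex hull of the class. Their supremum norms are $o_P(1)$, uniformly in $g$. Apply (F2). ∎

### 8.3 Completeness

Let $\psi$ be null. Given $(\eta,\xi_A,\xi_B)$, it is a function of $b_0$ and the $m$ pairs of onset ages. Write $\nu^j$ and $\mu^j_{r,r',h}$ for the measures of Lemma 2 built from $\Lambda_j$. For almost every $(\eta,\xi_A,\xi_B)$, the function $\psi$ is integrable with respect to $\bigotimes_j\nu^j$ for both values of $b_0$, since the true conditional density is bounded below.

Choose trial frailties $w_A,w_B$ among the positive rationals, and $h_1,\dots,h_m\in\mathcal H$. In this subsection put
$$r_{Aj}=w_Ae^{\beta^TZ_{Aj}},\qquad r_{Bj}=w_Be^{\beta^TZ_{Bj}}. \tag{12}$$

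**Claim A1:** *For $\Pi(d\eta)Q(d\xi_A)Q(d\xi_B)$-almost every $(\eta,\xi_A,\xi_B)$, and all these choices,*
$$\sum_{b_0=0}^1r_{A0}^{b_0}r_{B0}^{1-b_0}\int\psi\prod_{j=1}^md\mu^j_{r_{Aj},r_{Bj},h_j}=0. \tag{13}$$

**Proof:** There are countably many choices, so fix one. Take $d>1$. Let $\mathcal A$ be a measurable set of $\eta$'s on which $c\le d$ and all $\Lambda_j(\tau)\le d$. Let $F_A$ and $F_B$ be Borel sets of types on which $d^{-1}\le\omega\le d$.

Let $Q_A$ be the restriction of $Q$ to $F_A$, with the frailty reset to $w_A$, and define $Q_B$ likewise. For $x_A,x_B>0$, put $Q^\dagger=x_AQ_A+x_BQ_B$. Map $\eta$ to the nuisance value with the same $v$, with type law proportional to $Q^\dagger$, and with baselines $h_j\,d\Lambda_j$. This value is admissible, since its frailty is bounded. Let $\Pi'$ be the normalized image, under this map, of
$$\mathbb 1_{\mathcal A}(\eta)\Big(\int dQ^\dagger\Big)\Big(\int\omega e^{\beta^TZ_0}dQ^\dagger\Big)\Pi(d\eta).$$
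If this measure is zero, the integral identity below is trivial.

Up to a constant, $P_{\beta,\Pi'}$ is the mixture of the new conditional laws of $O$ against
$$\mathbb 1_{\mathcal A}(\eta)\,\Pi(d\eta)\,\omega e^{\beta^TZ_0}Q^\dagger(d\xi)\,Q^\dagger(d\xi').$$
The new case weight and the new densities of the onset ages are bounded above. On $\mathcal A\times(F_A\cup F_B)^2$, the original case weight $\omega e^{\beta^TZ_0}/c$ and the original densities are bounded below. Hence $P_{\beta,\Pi'}\in\mathcal P_0$.

The equation $\int\psi\,dP_{\beta,\Pi'}=0$ now says that a quadratic form in $(x_A,x_B)$ vanishes. The coefficient of $x_Ax_B$ is the integral of the left side of (13) over $\mathcal A\times F_A\times F_B$. These rectangles determine measures on the region defined by $d$, so (13) holds a.e. there. Let $d\to\infty$. ∎

**Claim A2:** *If $\psi$ is null and is integrable under $P_{\tilde\beta,\Pi}$, then (7) holds.*

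**Proof:** By (4), the exceptional set in Claim A1 also has probability zero under $\tilde\beta$. Fix a triple $(\eta,\xi_A,\xi_B)$ outside it. Given this triple, let $\tilde q_j$ be the $\nu^j$-density of the $j$th pair under $\tilde\beta$, with the actual frailties and baseline. Let $M=(M_1,\dots,M_m)$ and
$$\bar\psi(M,b)=E_{\tilde\beta}(\psi\mid\eta,\xi_A,\xi_B,M,b).$$

In (12), take $w_B=1$ and $w_A=\rho$, omitting the at most $m$ values of $\rho$ for which $r_{Aj}=r_{Bj}$ for some $j\ge1$. Choose Borel sets $E_j\subset\mathcal T$. Obtain $q_j$ from $\tilde q_j\mathbb 1(M_j\in E_j)$ as follows. On $\{M_j\le C_{Aj}\wedge C_{Bj}\}$, multiply by the ratio of Bernoulli probabilities that changes the odds of $b_j$ to $r_{Aj}/r_{Bj}$. Elsewhere make no change. Then $q_j$ is bounded and satisfies (10). The reweighting alters neither the law of $M_j$ nor the law of the later onset given $(M_j,b_j)$.

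We now replace the measures in (13) by $q_j\,d\nu^j$, one position at a time. At step $j$, sum over $b_0$ and integrate out all other positions. This leaves a function in $L_1(\nu^j)$ that depends only on the censored pair and has integral zero for every $h_j$. By Lemma 2, its integral against $q_j$ is also zero.

After $m$ steps, since the $E_j$ are arbitrary, we find that for a.e. $M$,
$$0=\sum_{b\in\{0,1\}^J}\bar\psi(M,b)\prod_{j\in J}r_{Aj}^{b_j}r_{Bj}^{1-b_j}=\sum_k\rho^k\sum_{|b|=k}e^{\beta^TS(b)}\bar\psi(M,b).$$
The function $\bar\psi$ does not depend on $\rho$. The polynomial vanishes at infinitely many rational $\rho$, so each coefficient is zero. By Theorem 1,
$$E_{\tilde\beta,\Pi}\big(\psi\,p_\beta/p_{\tilde\beta}\mid W^*\big)=\sum_{|b|=k}p_\beta(b\mid W)\,\bar\psi(M,b)=0.$$
Taking the conditional expectation given $W$ yields (7). ∎

### 8.4 Proof of Theorem 2

The conditional laws defining $\varphi^*$ have monotone likelihood ratio in $\beta_1$. So $\varphi^*$ has level $\alpha$ and is unbiased.

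Let $\varphi(O_1,\dots,O_n)$ be any unbiased level-$\alpha$ test. Its power is continuous in $\beta$ along lines, by Lemma 1. Hence it has mean exactly $\alpha$ whenever $\beta_1=\beta_1^*$, whatever the other parameters.

Fix an alternative $(\tilde\beta,\eta_1,\dots,\eta_n)$. Write $\mathbf W=(W_i)$ and $\mathbf b=(b_i)$, and let $\bar\varphi(\mathbf W,\mathbf b)$ be the conditional expectation of $\varphi$ under this alternative. The tests $\varphi$ and $\bar\varphi$ have the same power there.

**Claim B:** *For almost every $\mathbf W$ and all $\beta$ with $\beta_1=\beta_1^*$,*
$$\sum_{\mathbf b}\bar\varphi(\mathbf W,\mathbf b)\prod_ip_\beta(b_i\mid W_i)=\alpha. \tag{14}$$

**Proof:** Fix such a $\beta$ and bounded functions $u_i$. Define finite signed measures by
$$\tilde P_if=E_{\tilde\beta,\eta_i}\{f(O_i)\,u_i(W_i)\,p_\beta/p_{\tilde\beta}\}.$$
A bounded function with mean zero under every $P_{\beta,\eta}$ is null. By Claim A2, with $\Pi$ the point mass at $\eta_i$, it is annihilated by $\tilde P_i$.

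The integral of $\varphi-\alpha$ against $\bigotimes_iP_{\beta,\eta_i'}$ is zero for all $\eta_1',\dots,\eta_n'$. Replacing one factor at a time shows that its integral against $\bigotimes_i\tilde P_i$ is zero. The $u_i$ are arbitrary, so (14) holds a.s. for this $\beta$. A countable dense set of $\beta$'s and continuity of the finite sum complete the proof. ∎

Now fix $\mathbf W$. Distinct exponentials in $(\beta_2,\dots,\beta_p)$ are linearly independent. So (14) implies that $\bar\varphi$ has conditional size $\alpha$ given the last $p-1$ components of $S_\cdot$. By the Neyman–Pearson lemma, its conditional power at $\tilde\beta_1$ is at most that of $\varphi^*$. Averaging under the alternative proves the theorem. This last step is the usual exponential family argument (Lehmann and Romano, 2005, Section 4.4). ∎

### 8.5 Proof of Theorem 3

The function $\log p_\beta(b\mid W)$ is concave in $\beta$, and its first three derivatives are uniformly bounded. By Theorem 1, its gradient $U$ has mean zero and its Hessian has mean $-\mathcal I$. Thus, uniformly for $a$ in compact sets,
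$$\log L(\beta+a/\sqrt n)-\log L(\beta)=a^T\mathbb G_nU-\tfrac12a^T\mathcal Ia+o_P(1).$$
Concavity gives (6). The bound on third derivatives gives consistency of the observed information.

Let $\mathcal G=\{x(dP'/dP-1):x\ge0,\ P'\in\mathcal P_0\}$. This is a convex cone, because $\mathcal P_0$ is convex. For $P'=P_{\beta,\Pi'}\in\mathcal P_0$, consider the path
$$P_t=(1-tx)P_{\beta+ta,\Pi}+txP_{\beta+ta,\Pi'},\qquad t\downarrow0.$$
It lies in the model and has regression parameter $\beta+ta$. Apply Lemma 1 at $P$ and at $P'$, and use the boundedness of $dP'/dP$. This gives
$$dP_t/dP=1+t(a^T\dot\ell+g)+o(t)\quad\text{in }L_2(P),\qquad g=x(dP'/dP-1).$$
Hence the path is differentiable in quadratic mean, and the scores $a^T\dot\ell+g$ form a convex cone.

**Claim C:** *The components of $U$ are orthogonal to $\mathcal G$, and those of $\dot\ell-U$ lie in the closed linear span of $\mathcal G$.*

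**Proof:** By Theorem 1, $U$ has mean zero under every $P_{\beta,\Pi'}$. This gives the orthogonality.

Let $\psi\in L_2(P)$ have mean zero and be orthogonal to $\mathcal G$. Then $\psi$ is null. By Lemma 1 and the Cauchy–Schwarz inequality, it is integrable under $P_{\beta+ta,\Pi}$ for small $t$. Claim A2 gives
$$E\Big[\psi\,\frac{dP_{\beta+ta,\Pi}}{dP}\,\frac{p_\beta}{p_{\beta+ta}}\Big]=0.$$
The last ratio is $1-ta^TU+O(t^2)$, uniformly. Differentiating at zero yields $E\{\psi(\dot\ell-U)\}=0$. Since $\dot\ell-U$ has mean zero and $\psi$ was arbitrary, the claim follows. ∎

By Claim C, $E\{\mathcal I^{-1}U(a^T\dot\ell+g)\}=a$, and the components of $\mathcal I^{-1}U$ lie in the closed linear span of the scores. So $\mathcal I^{-1}U$ is the efficient influence function. Now apply (F1) and (6). ∎

### 8.6 Proof of Theorem 4

*Step I: a Markov chain.* For bounded $f$, define
$$\Gamma f(u)=E\Big\{R(u)\int f\,dN\Big\},\qquad\gamma=\Gamma1,\qquad\mathcal Kf=\Gamma f/\gamma.$$
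The function $\gamma$ is nonincreasing and $\gamma(\tau)>0$, so $\mathcal K$ is a Markov kernel on $[0,\tau]$. Put $\bar R(u)=E\{R(u)\mid\eta\}$. The two families are independent given $\eta$, so (8) gives
$$\int\Gamma f\,d\Lambda=E\Big\{c\int\bar R\,d\Lambda\int f\bar R\,d\Lambda\Big\}=\int f\gamma\,d\Lambda.$$
Thus the probability measure $\pi\propto\gamma\,d\Lambda$ is invariant for $\mathcal K$.

Since $R$ is nonincreasing, $\mathcal Kf(u)\ge\epsilon\,\mathcal Kf(\tau)$ for all $f\ge0$, where $\epsilon=\gamma(\tau)/\gamma(0)$. Hence $\mathcal K$ contracts the oscillation of a function by the factor $1-\epsilon$, and its invariant law is unique.

Define $\hat\Gamma,\hat\gamma,\hat{\mathcal K}$ in the same way from $\mathbb P_n$ and $R(u,\hat\beta)$. Equation (9) says exactly that $\hat\pi\propto\hat\gamma\,d\hat\Lambda$ is invariant for $\hat{\mathcal K}$. This kernel moves to a finite set of onset ages. The same contraction argument gives existence and uniqueness whenever $\hat\gamma(\tau)>0$, an event whose probability tends to one.

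*Step II: an exact representation.* Put $g_f=\sum_{l\ge0}(\mathcal K^lf-\pi f)$. Then
$$\|g_f\|_\infty\le2\|f\|_\infty/\epsilon,\qquad g_f-\mathcal Kg_f=f-\pi f.$$
Because $R$ and $1/\gamma$ are bounded and monotone, $\|\mathcal Kg\|_V$ is at most a constant times $\|g\|_\infty$. So $\|g_f\|_V$ is bounded over $f\in\mathcal B$. Invariance of $\hat\pi$ gives
$$(\hat\pi-\pi)f=\hat\pi(\hat{\mathcal K}-\mathcal K)g_f. \tag{15}$$

*Step III: linearization.* Let $\dot R=\partial R/\partial\beta$, and define
$$\phi_{g,u}=R(u)\int g\,dN+E\Big\{\dot R(u)\int g\,dN\Big\}^T\mathcal I^{-1}U,\qquad \chi_{g,u}=\frac{\phi_{g,u}-\mathcal Kg(u)\,\phi_{1,u}}{\gamma(u)}.$$
Let $g$ range over a set of bounded $V$-norm. By (F2), these are bounded Donsker classes, and they have bounded $V$-norm in $u$. The same holds for $\dot R(u)\int g\,dN$.

A Taylor expansion in $\beta$, together with (6), gives $\sqrt n(\hat\Gamma-\Gamma)g(u)=\mathbb G_n\phi_{g,u}+o_P(1)$. Expanding the ratio then gives
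$$\sqrt n(\hat{\mathcal K}-\mathcal K)g(u)=\mathbb G_n\chi_{g,u}+o_P(1).$$
Both expansions are uniform in $(g,u)$. It follows from (15) that $\|\hat\pi-\pi\|_{\mathcal B}=O_P(n^{-1/2})$. Lemma 3 now yields
$$\sqrt n(\hat\pi-\pi)f=\mathbb G_n\int\chi_{g_f,u}\,d\pi(u)+o_P(1),$$
uniformly over $\mathcal B$.

Finally, $\int f\,d\hat\Lambda=\hat\pi(f/\hat\gamma)/\hat\pi(1/\hat\gamma)$, and
$$\hat\pi(f/\hat\gamma)-\pi(f/\gamma)=(\hat\pi-\pi)(f/\gamma)-\hat\pi\{f(\hat\gamma-\gamma)/\gamma^2\}+O_P(n^{-1}).$$
By Lemma 3, we may replace $\hat\pi$ by $\pi$ in the second term. Expanding the ratio gives, uniformly over $\mathcal B$,
$$\sqrt n\int f\,d(\hat\Lambda-\Lambda)=\mathbb G_n\zeta_f+o_P(1), \tag{16}$$
where
$$\zeta_f=\tilde\zeta_f-\tilde\zeta_1\int f\,d\Lambda,\qquad \tilde\zeta_f=\int\Big\{\gamma(u)\chi_{g_{f/\gamma},u}-\frac{f(u)\phi_{1,u}}{\gamma(u)}\Big\}\,d\Lambda(u).$$
The class $\{\zeta_f:f\in\mathcal B\}$ is Donsker, by the convex hull argument of Lemma 3. Taking $f=\mathbb 1_{[0,t]}$ and using (6) proves the theorem. ∎

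The map $f\mapsto\zeta_f$ is linear and bounded in the supremum norm. So (16) and (F2) also show that, for possibly random $f_n$,
$$\|f_n\|_V=O_P(1),\quad\|f_n\|_\infty=o_P(1)\quad\Longrightarrow\quad\int f_n\,d(\hat\Lambda-\Lambda)=o_P(n^{-1/2}). \tag{17}$$

### 8.7 Proof of Theorem 5

Write $D=N(\tau)$, $\mathbb 1_l=\mathbb 1(X\in I_l)$ and $w=\lambda/e$. Put
$$c_l=\frac{P(D\mathbb 1_l)}{P(H\mathbb 1_l)},\qquad w_l=\frac{\Lambda(I_l)}{P(H\mathbb 1_l)}.$$
By (8), these are the $e$-weighted averages of $c$ and $w$ over $I_l$. Let $\bar c$ and $\bar w$ be the corresponding step functions. Set $c,w,\bar c,\bar w$ to zero outside $[s_0,s_1]$. Since $c$ and $w$ are Lipschitz on that interval, the bias is
$$\sum_lc_l\Lambda(I_l)-\Lambda_{\rm pop}=\sum_l\int_{I_l}(c_l-c)(w-w_l)\,e\,ds=O(K^{-2})=o(n^{-1/2}).$$

By (6) and (16), uniformly in $i$,
$$\hat H_i-H_i=\int R_i\,d(\hat\Lambda-\Lambda)+(\hat\beta-\beta)^T\int\dot R_i\,d\Lambda+O_P(n^{-1})=O_P(n^{-1/2}). \tag{18}$$
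Define $x_l=\mathbb P_n\{(D-c_l\hat H)\mathbb 1_l\}$ and $y_l=\mathbb P_n(\hat H\mathbb 1_l)-P(H\mathbb 1_l)$, so that
$$\hat c_l-c_l=x_l/\{P(H\mathbb 1_l)+y_l\}.$$
Summing variances over the disjoint intervals and using (18) gives $\sum_l(x_l^2+y_l^2)=O_P(n^{-1})$. Each $P(H\mathbb 1_l)$ is of exact order $1/K$, and $\max_l|y_l|=o_P(1/K)$. By the Cauchy–Schwarz inequality,
$$\sum_l|\hat c_l-c_l|=O_P(K^{3/2}n^{-1/2})=o_P(1),\qquad\sum_l\Lambda(I_l)(\hat c_l-c_l)=\sum_lw_lx_l+O_P(K/n).$$
The first bound and (16) show that $\sum_l(\hat c_l-c_l)(\hat\Lambda-\Lambda)(I_l)=o_P(n^{-1/2})$. Consequently,
$$\hat\Lambda_{\rm pop}-\Lambda_{\rm pop}=\mathbb P_n\{\bar w(D-\bar cH)\}-\mathbb P_n\{\bar w\bar c(\hat H-H)\}+\int\bar c\,d(\hat\Lambda-\Lambda)+o_P(n^{-1/2}),$$
where functions inside $\mathbb P_n$ are evaluated at $X$.

We may replace $\bar c,\bar w$ by their uniform limits $c,w$ in each term. In the first term the difference has mean zero and variance $o(1/n)$. For the second term use (18), and for the third use (17).

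Now insert (18). The function $t\mapsto\mathbb P_n\{wcR(t)\}$ has bounded $V$-norm and converges uniformly to $f^*(t)=E\{wcR(t)\}$. By (17), it may be replaced by $f^*$. We obtain
$$\sqrt n(\hat\Lambda_{\rm pop}-\Lambda_{\rm pop})=\mathbb G_n\Big[w(D-cH)+\zeta_{c-f^*}-E\Big\{wc\int\dot R\,d\Lambda\Big\}^T\mathcal I^{-1}U\Big]+o_P(1).$$
The function in brackets is bounded, and the central limit theorem completes the proof. ∎

## 9 References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B* **32**, 283–301.

Charbonneau, K. B. (2017). Multiple fixed effects in binary response panel data models. *Econometrics Journal* **20**, S1–S13.

Gorfine, M., Bordo, N. and Hsu, L. (2017). A fully nonparametric estimator of the marginal survival function based on case-control clustered age-at-onset data. *Biostatistics* **18**, 76–90.

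Gorfine, M., De-Picciotto, R. and Hsu, L. (2012). Conditional and marginal estimates in case-control family data – extensions and sensitivity analyses. *Journal of Statistical Computation and Simulation* **82**, 1449–1470.

Gorfine, M., Zucker, D. M. and Hsu, L. (2009). Case-control survival analysis with a general semiparametric shared frailty model: a pseudo full likelihood approach. *Annals of Statistics* **37**, 1489–1517. Descriptions in the text follow the preprint, arXiv:math/0703300.

Holt, J. D. and Prentice, R. L. (1974). Survival analyses in twin studies and matched pair experiments. *Biometrika* **61**, 17–30.

Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Review of Economic Studies* **60**, 241–246.

Horowitz, J. L. and Lee, S. (2004). Semiparametric estimation of a panel data proportional hazards model with fixed effects. *Journal of Econometrics* **119**, 155–198.

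Hougaard, P. (1984). Life table methods for heterogeneous populations: distributions describing the heterogeneity. *Biometrika* **71**, 75–83.

Hsu, L., Chen, L., Gorfine, M. and Malone, K. (2004). Semiparametric estimation of marginal hazard function from case-control family studies. *Biometrics* **60**, 936–944.

Hsu, L., Gorfine, M. and Malone, K. (2007). On robustness of marginal regression coefficient estimates and hazard functions in multivariate survival analysis of family data when the frailty distribution is mis-specified. *Statistics in Medicine* **26**, 4657–4678.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. New York: Springer.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics* **11**, 486–497.

Negahban, S., Oh, S. and Shah, D. (2017). Rank centrality: ranking from pairwise comparisons. *Operations Research* **65**, 266–287.

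Neuhaus, J. M., Scott, A. J. and Wild, C. J. (2006). Family-specific approaches to the analysis of case-control family data. *Biometrics* **62**, 488–494.

Oakes, D. (1982). A model for association in bivariate survival data. *Journal of the Royal Statistical Society B* **44**, 414–422.

Prentice, R. L. and Breslow, N. E. (1978). Retrospective studies and failure time models. *Biometrika* **65**, 153–158.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Copenhagen: Danish Institute for Educational Research.

Shih, J. H. and Chatterjee, N. (2002). Analysis of survival data from case-control family studies. *Biometrics* **58**, 502–509.

Sjölander, A., Frisell, T. and Öberg, S. (2022). Sibling comparison studies. *Annual Review of Statistics and Its Application* **9**, 71–94.

Suissa, S. (1995). The case-time-control design. *Epidemiology* **6**, 248–253.

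van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Witte, J. S., Gauderman, W. J. and Thomas, D. C. (1999). Asymptotic bias and efficiency in case-control studies of candidate genes and gene-environment interactions: basic family designs. *American Journal of Epidemiology* **149**, 693–705.

Yang, J. and Lin, S. (2013). Robust partial likelihood approach for detecting imprinting and maternal effects using case-control families. *Annals of Applied Statistics* **7**, 249–268.

Zucker, D. M. and Gorfine, M. (2019). Fully nonparametric estimation of the marginal survival function based on case-control clustered data. *Electronic Journal of Statistics* **13**, 5415–5453.
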